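\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}

\title{Distinguishability of All Separated Hypotheses\\ Does Not Imply Uniformly Consistent Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a parameter has a uniformly consistent estimator, then any two hypotheses on which its values lie at a positive distance are distinguishable. The converse is classical when the range of the parameter is totally bounded. We show that it is false in general. For any positive sequence $\epsilon_n$ we construct a countable model of independent observations and a parameter in the unit sphere of a Hilbert space with two properties. Any two composite hypotheses at distance $\epsilon_n$ can be tested from $n$ observations with error probabilities at most $\exp\{-n\}$. Yet for every $n$ no estimator has a smaller maximal quadratic risk than the constant zero. A similar example is given for estimation of a bounded density in $L_2(R^1)$ and, for each fixed separation, in $L_1(R^1)$. For bounded parameters in a separable normed space, the converse holds in all models if and only if the space has finite dimension.
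\end{abstract}

\section{Introduction}

A uniformly consistent estimator yields uniformly consistent tests between any hypotheses on which the values of the parameter are separated. Many minimax lower bounds rest on this remark. The two-point method, the method of two mixtures and the method based on Fano's lemma all exhibit separated hypotheses that cannot be told apart (see Ibragimov and Khasminskii \cite{ih} and Tsybakov \cite{ts}, Chapter 2). It is natural to ask whether such hypotheses always exist when estimation is impossible. If they did, every criterion of distinguishability would also be a criterion for the existence of estimators.

The study of distinguishability goes back to Hoeffding and Wolfowitz \cite{ho} and to Le Cam and Schwartz \cite{les}. Ermakov \cite{er13,er14} gave simple criteria for sets that are relatively compact in the topology of setwise convergence (the $\tau$-topology) or bounded in $L_2$. Recent criteria are due to Larsson, Ruf and Ramdas \cite{lrr} and to Boeken, Skapinakis, Genin and Mooij \cite{bo}. Our starting point is a contrast drawn in \cite{er13}: existence theorems for estimators assume compactness, while distinguishability often holds without it. Compactness, tests and estimators of $L_p$-norms are further related in \cite{er23}.

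The classical ways of passing from tests to estimators do use compactness. For a parameter with compact range, the equivalence of the two problems is essentially contained in \cite{les}. Le Cam \cite{le73} and Birg\'e \cite{bi} built estimators from tests between Hellinger balls under conditions on metric dimension. Yatracos \cite{ya} used a condition on metric entropy. For real functionals, Donoho and Liu \cite{dl} combined tests by a binary search and showed, under general conditions, that the resulting rates are optimal.

We prove that without compactness the equivalence fails, even if arbitrary composite hypotheses are admitted. The failure is as large as it can be. Separated hypotheses may be distinguishable at any prescribed rate, with exponentially small errors, while the observations do not reduce the minimax risk of estimation at all. The models are countable and dominated, so measurability plays no part. They are built for the purpose and are very large. We know of no earlier example in which all separated composite hypotheses are distinguishable and uniformly consistent estimation is impossible.

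We use the following setup. Let $X_1,\dots,X_n$ be independent observations with a law $P$ from a set $\Theta$ of probability measures on $(\Omega,\mathfrak B)$. A \emph{parameter} is a map $T$ from $\Theta$ into a separable metric space. For a test $K_n$ of $H_0:P\in\Theta_0$ against $H_1:P\in\Theta_1$ put
$$
\alpha(K_n)=\sup_{P\in\Theta_0}E_PK_n,\qquad \beta(K_n)=\sup_{P\in\Theta_1}E_P(1-K_n).
$$
The sets $\Theta_0,\Theta_1$ are \emph{distinguishable} if $\alpha(K_n)+\beta(K_n)\to0$ for some tests $K_n$. They are \emph{$\epsilon$-separated} if $\dist(T(P),T(P'))\ge\epsilon$ for all $P\in\Theta_0$ and $P'\in\Theta_1$.

We call $T$ \emph{testable} if, for each $\epsilon>0$, any two $\epsilon$-separated subsets of $\Theta$ are distinguishable. We call $T$ \emph{estimable} if there are estimators $\hat T_n$ such that, for each $\epsilon>0$,
$$
\lim_{n\to\infty}\sup_{P\in\Theta}P\big(\dist(\hat T_n,T(P))\ge\epsilon\big)=0 .
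$$
Tests and estimators may be randomized.

The results are stated in section \ref{s2}. Subsection \ref{s21} treats parameters in a Hilbert space, subsection \ref{s22} densities, and subsection \ref{s23} the role of compactness. The proofs are in sections \ref{s3} and \ref{s4}.

We write $[k]=\{1,\dots,k\}$. The norm and inner product of $L_2(0,1)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Let $\cC_d$ be the set of functions $[0,1)\to\{-1,1\}$ that are constant on each interval $[(j-1)/d,j/d)$. It is a group under pointwise multiplication, and $\cC_k\subset\cC_d$ if $k$ divides $d$. The Lebesgue measure of the set $\{y\ne y'\}$,
$$
\rho(y,y')=\tfrac14\|y-y'\|^2=\tfrac12\big(1-(y,y')\big),
$$
is an invariant metric on this group. Distances to the empty set are infinite.

\section{Main Results}\label{s2}

\subsection{Parameters with values in a Hilbert space}\label{s21}

\begin{thm}\label{t1}
Let $\epsilon_n\in(0,1]$ be an arbitrary sequence. There exist a countable set $\Theta$ of probability measures on a countable space and a parameter $T:\Theta\to L_2(0,1)$, with $\|T(P)\|=1$ for all $P$, such that the following holds for every $n\ge1$.

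{\sl i.} For any two $\epsilon_n$-separated subsets of $\Theta$ there is a test $K_n$ with
$$
\alpha(K_n)\le\exp\{-n\},\qquad \beta(K_n)\le\exp\{-n\}.
$$

{\sl ii.} We have
$$
\inf_{\hat T_n}\sup_{P\in\Theta}E_P\|\hat T_n-T(P)\|^2=1,\qquad
\inf_{\hat T_n}\sup_{P\in\Theta}P\big(\|\hat T_n-T(P)\|\ge1/2\big)=1 .
$$
If $\epsilon_n\to0$, the parameter $T$ is therefore testable and not estimable.
\end{thm}

The quadratic risk in {\sl ii} is that of the estimator $\hat T_n=0$. Using many hypotheses, or passing to a real functional of $T$, does not reveal the difficulty of estimation either.

\begin{corollary}\label{c1}
In the model of Theorem \ref{t1} the following holds for every $n$.

{\sl i.} For any finite number of pairwise $\epsilon_n$-separated sets $\Theta_1,\dots,\Theta_M$ there is a rule that finds the set containing $P$ with error probability at most $8\exp\{-n\}$, for all $P\in\Theta_1\cup\dots\cup\Theta_M$.

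{\sl ii.} For every $1$-Lipschitz function $F:L_2(0,1)\to R^1$ there is an estimator $\hat F_n$ with
$$
\sup_{P\in\Theta}E_P|\hat F_n-F(T(P))|\le\epsilon_n+3\exp\{-n\}.
$$
\end{corollary}

Thus the reduction to separated hypotheses, simple or composite and in any finite number, can miss the minimax risk completely. This statement does not concern Assouad's lemma, which adds up the errors of many tests whose hypotheses need not be well separated.

Theorem \ref{t1} is derived from the following result on finite models. In these models one observation solves every testing problem with a given separation, while any prescribed number of observations is useless for estimation.

\begin{thm}\label{t2}
Let $s\ge3$ be an integer, $0<r\le1$ and $0<\eta<1/2$. There exist a finite set $\Theta$ of probability measures on a finite space, an integer $d$ and a parameter $T:\Theta\to\cC_d\subset L_2(0,1)$ with the following properties.

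{\sl i.} For any two $r$-separated subsets of $\Theta$ there is a test $K_1$, based on one observation, with $\alpha(K_1)\le\eta$ and $\beta(K_1)\le\eta$.

{\sl ii.} If $n\ge s$, there is a rule that identifies each $P\in\Theta$ from $n$ observations with error probability at most $\eta^{n-s+1}$.

{\sl iii.} Let $n\le s-2$. Draw $P$ uniformly from $\Theta$, draw $X_1,\dots,X_n$ from $P$, and independently draw $U_1,\dots,U_n$ uniformly from $[0,1)$. Then all $X_j$, $U_j$ and $T(P)(U_j)$ are measurable with respect to a $\sigma$-field $\mathfrak G$ with the following property. With probability at least $1-\eta$, the conditional law of $P$ given $\mathfrak G$ is uniform on a set of at least $1/\eta$ measures, and any two distinct members $P',P''$ of this set satisfy $|(T(P'),T(P''))|\le\eta$.
\end{thm}

We outline the construction. The unknown state consists of many records, and an observation erases a small random part of them. Any one record has many completions given all the others, and the corresponding values of $T$ are almost orthogonal. Estimation therefore fails as long as some record is erased in every observation.

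The records are tied together by constraints, each involving an edge of a large cubic graph. The labels of these edges multiply $T$. By concentration of measure, one of two separated hypotheses can use only a small set of labels, and this confines the edge to a forest. On forests the constraints allow some record to be recovered from the others. The test recovers all erased records in this way, one after another. The forests depend on the hypotheses, and an estimator has no access to them.

\subsection{Estimation of a density}\label{s22}

In the next theorem the parameter is the density of the observations itself. We write $\|\cdot\|_p$ for the norm of $L_p(R^1)$.

\begin{thm}\label{t3}
Let $\epsilon_n>0$ be an arbitrary sequence and let $0<\lambda\le1/2$. There is a countable set $\mathfrak F$ of densities on $R^1$, all bounded by one, such that the following holds for every $n\ge1$.

{\sl i.} If two subsets of $\mathfrak F$ are at distance at least $\epsilon_n$ in $L_2(R^1)$, or at least $4\lambda$ in $L_1(R^1)$, there is a test $K_n$ between them with
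$$
\max\{\alpha(K_n),\beta(K_n)\}\le2\exp\{-\lambda n/8\}.
$$

{\sl ii.} For $p=1,2$ and every estimator $\hat f_n$,
$$
\sup_{f\in\mathfrak F}P_f\big(\|\hat f_n-f\|_p\ge1/5\big)=1 .
$$
\end{thm}

For $L_2$, one set $\mathfrak F$ serves for all separations. For $L_1$, the separation $4\lambda$ is arbitrarily small, but $\mathfrak F$ depends on it. We do not know whether distinguishability at all $L_1$-separations simultaneously implies uniformly consistent estimation of the density in $L_1$.

\subsection{The role of compactness}\label{s23}

For comparison we state the positive result. Its first case is essentially due to Le Cam and Schwartz \cite{les}, and its second case follows at once from \cite{er13}.

\begin{thm}\label{t4}
Every estimable parameter is testable. A testable parameter is estimable if $T(\Theta)$ is totally bounded, or if $\Theta$ is relatively compact in the $\tau$-topology.
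\end{thm}

Our construction shows that, among balls of normed spaces, only the totally bounded ones have this property in every model.

\begin{thm}\label{t5}
For a separable real normed space $\mathbb B$ the following are equivalent.

{\sl i.} In every model $\Theta$, every bounded testable parameter $T:\Theta\to\mathbb B$ is estimable.

{\sl ii.} The dimension of $\mathbb B$ is finite.
\end{thm}

\section{Proofs of Theorems of subsection \ref{s21}}\label{s3}

The proof of Theorem \ref{t2} needs three lemmas. The first fixes the order in which records are recovered. The second turns separation into forests. The third turns forests into short lists.

\subsection{The order of recovery}

The elements of $[\ell]$ are called \emph{slots}. Let $S_1,\dots,S_m$ be $s$-element sets of slots, let $i_t\in S_t$, and let $Z_0\subset[\ell]$. Define
\begin{equation}\label{peel}
Z_t=\begin{cases}Z_{t-1}\setminus\{i_t\}&\text{if } Z_{t-1}\cap S_t=\{i_t\},\\ Z_{t-1}&\text{otherwise.}\end{cases}
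\end{equation}
We say that this process \emph{succeeds} if $Z_m=\emptyset$ and $S_t\not\subset Z_{t-1}$ for all $t$. It is a variant of the peeling decoder for erasure codes \cite{lu} in which an adversary chooses the one slot that each constraint may recover.

\begin{lemma}\label{l1}
For each $s\ge3$ there is a constant $C_s$ with the following property. For every $\ell>2s^4$ there is a sequence $S_1,\dots,S_m$ such that, for every choice of $i_t\in S_t$ and every $\delta\in(0,1)$, the process (\ref{peel}) fails with probability at most $C_s(\delta+\ell\delta^s)$ when $Z_0$ contains each slot independently with probability $\delta$.
\end{lemma}

\begin{proof}
We run an auxiliary procedure that does not involve $Z_0$. Each slot collects \emph{petals}, which are pairwise disjoint sets of $s-1$ slots. At first there are none. A slot with $s$ petals is \emph{saturated}. Step $t$ is \emph{live} if no slot of $S_t$ is saturated before it. A live step is \emph{clean} if no slot of $S_t$ lies in a petal of another slot of $S_t$. At a clean step the slot $i_t$ receives the petal $S_t\setminus\{i_t\}$. At other steps nothing is done. The procedure halts as soon as at most $2s^4$ slots are unsaturated. It has at most $s\ell$ clean steps.

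We claim that there is a finite sequence for which, whatever the $i_t$, the procedure halts and has at most $M=3s\ell\log(3s)$ live steps. Let $S_1,S_2,\dots$ be independent uniform $s$-subsets of $[\ell]$. The procedure depends on the $i_t$ only through the rank of $i_t$ in $S_t$ at the successive clean steps. So it suffices to consider $s^{s\ell}$ strategies, each a word in $[s]^{s\ell}$ fixed in advance.

Fix a strategy. Suppose that $a>2s^4$ slots are unsaturated before step $t$. Given the past, and given that the step is live, $S_t$ is a uniform $s$-subset of these slots. There are at most $as^2$ pairs $(i,j)$ with $i$ unsaturated and $j$ in a petal of $i$. Hence the conditional probability that the step is not clean is at most
$$
as^2\,\frac{s^2}{a(a-1)}\le\frac12 .
$$
It follows that the procedure halts almost surely. It also follows that the number $V$ of live steps is stochastically dominated by a sum of $s\ell$ independent geometric variables with parameter $1/2$. Thus $E(3/2)^V\le3^{s\ell}$, and the probability that $V>M$ for some strategy is at most $(3s)^{s\ell}(2/3)^M<1$. Take a realization in which every strategy halts with $V\le M$, and cut it at the largest halting time $m$. This proves the claim.

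Now fix the $i_t$. With probability at least $1-2s^4\delta-M\delta^s-\ell(s\delta)^s$, the set $Z_0$ has the following three properties:
\begin{itemize}
\item it contains no slot that is unsaturated at the halting time;
\item it does not contain the set $S_t$ of any live step;
\item it is disjoint from at least one petal of each saturated slot.
\end{itemize}
If $i_t$ receives a petal disjoint from $Z_0$ at step $t$, then $i_t\notin Z_t$. So a slot is outside $Z_t$ from the time it is saturated. Up to the halting time, $S_t$ therefore either contains a slot outside $Z_{t-1}$ because that slot is saturated, or belongs to a live step and is not contained in $Z_0$. From the halting time on, $Z_t$ is empty. Hence the process succeeds.
\end{proof}

\subsection{A graph in which separation produces forests}

By a \emph{coloured graph} we mean a finite bipartite multigraph whose edges $e$ have colours $c(e)\in\mathbb Z_3$, each vertex meeting exactly one edge of each colour. The left and right endpoints of $e$ are $e_0$ and $e_1$. Two parallel edges count as a cycle.

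\begin{lemma}\label{l2}
Let $k\ge1$ and $0<\epsilon,\gamma<1$. There exist a multiple $d$ of $k$, a coloured graph $H$, labels $u(v)\in\cC_d$ of its vertices, and a set of edges called \emph{regular}, such that the following holds.

{\sl i.} At least a fraction $1-\gamma$ of the edges are regular, and $\rho(u(e_0),u(e_1))\le\gamma$ for every edge $e$.

{\sl ii.} Let $A_0,A_1\subset\cC_d$ and $\rho(A_0,A_1)\ge\epsilon$. Then there are a forest $F$ in $H$ and a random map $\Phi$ on the vertices of $H$ with the following properties.
\begin{itemize}
\item[(a)] Each value of $\Phi$ is either a \emph{verdict} $0$ or $1$, or a pair $(A_0',A_1')$ of subsets of $\cC_k$ with $\rho(A_0',A_1')\ge\rho(A_0,A_1)-\gamma$.
\item[(b)] If $y\in\cC_k$ and $y\,u(v)\in A_j$, then $\Phi(v)$ is the verdict $j$ or a pair with $y\in A_j'$.
\item[(c)] For each regular edge $e$ we have $\Phi(e_0)=\Phi(e_1)$ with probability at least $1-\gamma$. If this common value is a pair, then $e\in F$.
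\end{itemize}
\end{lemma}

The proof combines standard tools: concentration and hypercontractivity on the cube, the operator norm condition for subcritical inhomogeneous random graphs (compare \cite{bjr}), and cutting a tree at random levels (compare \cite{kpr}).

\begin{proof}
Choose an integer $R\ge2/\gamma$ and a rational $\kappa>0$ with $\kappa\le\epsilon\gamma/8$ and $2R\kappa\le\gamma$. Let $\mu$ be the uniform measure on $\cC_d=\{-1,1\}^d$.

Let $\Gamma_0$ be the Markov kernel on $\cC_d$ that changes each sign independently with probability $\kappa/2$. Let $\Gamma$ be this kernel conditioned on moving a $\rho$-distance at most $\kappa$. It is symmetric and has rational entries. By Markov's inequality, $\Gamma\le2\Gamma_0$.

Bonami's inequality \cite{bon} states that $\|\Gamma_0f\|_{L_2(\mu)}\le\|f\|_{L_p(\mu)}$ for $p=1+(1-\kappa)^2<2$. By H\"older's inequality, the restriction $\Gamma_U$ of the matrix $\Gamma$ to $U\times U$ therefore has spectral norm at most $2\mu(U)^{1/p-1/2}$. Call $U\subset\cC_d$ \emph{small} if $\mu(U)\le2^k\exp\{-d\epsilon^2/8\}$. Choose a multiple $d$ of $k$ so large that
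\begin{equation}\label{norm}
\text{the spectral norm of $\Gamma_U$ is at most $1/54$ for every small $U$.}
\end{equation}

{\it The graph.} Let $N$ be such that all $N\Gamma(u,u')$ are integers. Each side of $H$ is a copy of $\cC_d\times[N]$, and the label of a vertex is its first coordinate. Since $\Gamma$ is doubly stochastic, some permutation $\pi^*$ of $\cC_d\times[N]$ sends exactly $N\Gamma(u,u')$ points with label $u$ to points with label $u'$, for all $u,u'$. For $c\in\mathbb Z_3$ put $\pi_c=\pi_c''\pi^*\pi_c'$, where the six permutations $\pi'_c,\pi''_c$ are independent and uniform among those preserving labels. Join each left vertex $v$ to the right vertex $\pi_c(v)$ by an edge of colour $c$. Adjacent labels are at distance at most $\kappa\le\gamma$.

Let $v_1,\dots,v_t$ be distinct and let $v_1',\dots,v_t'$ be distinct. If $\pi_c(v_j)=v_j'$, there are $N\Gamma(u(v_j),u(v'_j))$ possible values of $\pi'_c(v_j)$. Since $N(N-1)\cdots(N-a+1)\ge(N/3)^a$ for $a\le N$, a uniform label-preserving permutation takes $t$ prescribed values with probability at most $(3/N)^t$. Hence
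$$
\Pr\big(\pi_c(v_j)=v_j',\ j\in[t]\big)\le\prod_{j=1}^t\frac{9\,\Gamma(u(v_j),u(v_j'))}{N}.
$$
A cycle of length $t$ with given labels has at most $N^t$ choices of vertices and $3^t$ choices of colours. By (\ref{norm}), the expected number of cycles with all labels in a given small set $U$ is at most
$$
\sum_{t=2,4,\dots}27^t\operatorname{tr}\Gamma_U^t\le2^d .
$$
There are at most $2^{2^d}$ sets $U$. So for some realization there are at most $2^{d+2^d}$ cycles whose labels form a small set. Fix this realization, mark one edge in each such cycle, and call the unmarked edges regular. The bound does not depend on $N$, so {\sl i} holds for large $N$. For every small $U$, the regular edges with both labels in $U$ form a forest.

{\it The map $\Phi$.} The closed $\epsilon/4$-neighbourhoods of $A_0$ and $A_1$ are at distance at least $\epsilon/2$. The bounded differences inequality \cite{mc} states that a function that is $1$-Lipschitz for $\rho$ exceeds its $\mu$-mean by $x$ or more with probability at most $\exp\{-2dx^2\}$. Apply it with $x=\epsilon/4$ to the distance from the first neighbourhood and to the negative of this distance. We find that one of the two neighbourhoods has measure at most $\exp\{-d\epsilon^2/8\}$. (This is trivial if one is empty.) By symmetry, suppose that it is the neighbourhood of $A_0$. Put
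$$
\psi(u)=\min_{y\in\cC_k}\rho(yu,A_0),\qquad U=\{u:\psi(u)\le\epsilon/4\}.
$$
The set $U$ is small. Let $F$ be the forest formed by the vertices with labels in $U$ and the regular edges between them.

Root each tree of $F$. Choose a uniform residue modulo $R$, and delete the edges whose child endpoint has a depth with this residue. Call the remaining components \emph{pieces}. Each edge of $F$ is deleted with probability $1/R$. The labels within a piece are at distance at most $2R\kappa\le\gamma$ from each other.

Independently choose $z$ uniformly from $[0,\epsilon/4]$. If $\psi(u(v))>z$, let $\Phi(v)$ be the verdict $1$. Otherwise $v$ lies in a piece, and we let $\Phi(v)=(A_0',A_1')$, where
$$
A_j'=\{y\in\cC_k:\ y\,u(v')\in A_j\text{ for some $v'$ in the piece of $v$}\}.
$$
The inequality $\rho(y,y')\ge\rho(yu,y'u')-\rho(u,u')$ gives (a). Property (b) holds because $y\,u(v)\in A_0$ implies $\psi(u(v))=0$.

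Let $e$ be regular. If $A_0$ is empty, (c) is trivial. Otherwise $\psi$ is $1$-Lipschitz, so exactly one endpoint of $e$ receives the verdict with probability at most $4\kappa/\epsilon\le\gamma/2$. If neither does, then $e\in F$, and the values differ only if $e$ was deleted. This has probability at most $\gamma/2$, and (c) follows.
\end{proof}

\subsection{Boxes and short lists}

Let $S$ be a set of $s$ slots. Its smallest element, denoted by $*$, is the \emph{leader}, and the others are \emph{followers}. A \emph{box} on $S$ with a coloured graph $H$ is the following relation between inputs and outputs.

The leader has an input $\xi_*\in\mathbb Z_3$, and its output is an edge $e$ of $H$. A follower $j$ has an input $\xi_j\in\{0,1\}$, and its output is a pair $(v_j,w_j)$, where $v_j$ is a vertex and $w_j\in\mathbb Z_3$. The inputs and outputs are \emph{admissible} if
\begin{equation}\label{box}
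v_j=e_{\xi_j}\ \ (j\ne*),\qquad
\sum_{j\ne*}w_j=\begin{cases}c(e)+\xi_*&\text{if all $\xi_j$, $j\ne*$, are equal},\\ c(e)&\text{otherwise.}\end{cases}
\end{equation}
This relation is built from additive secret sharing, in the spirit of the non-signalling boxes of Popescu and Rohrlich \cite{pr}. It has three properties.

\begin{itemize}
\item[(B1)] Each single output contains an endpoint of $e$.
\item[(B2)] For any inputs and any edge $e$ there are exactly $3^{s-2}$ admissible choices of the outputs of the followers.
\item[(B3)] Start from admissible data, keep the inputs and outputs of all slots but one, and give this slot any input. Then exactly one output of this slot makes the data admissible. The new edge has a vertex in common with the old one.
\end{itemize}
Only (B3) for the leader needs comment. An edge is determined by one endpoint and its colour. If the inputs of the followers are equal, their outputs fix one endpoint, and (\ref{box}) fixes the colour. If they are not equal, (\ref{box}) does not involve $\xi_*$, and the edge stays the same.

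Now let $\cM_i$, $i\in S$, be finite sets. Consider all tuples $\varphi=(\varphi_i)_{i\in S}$ of maps
\begin{equation}\label{phi}
\varphi_*:\cM_*\to\mathbb Z_3,\qquad \varphi_j:\cM_j\to\{0,1\}\quad(j\ne*).
\end{equation}
Take one box for each $\varphi$, with its own graph $H_\varphi$. A \emph{configuration} is a tuple $W=(W_i)_{i\in S}$, where $W_i$ consists of an element $M_i\in\cM_i$ and an output of slot $i$ in every box, such that box $\varphi$ is admissible with the inputs $\varphi_i(M_i)$. We write $W_{-i}=(W_j)_{j\in S\setminus\{i\}}$.

\begin{lemma}\label{l3}
Let $\Lambda=64s^24^s$, and let a forest $F_\varphi$ be given in each $H_\varphi$. There are lists $\cL_i(W_{-i})\subset\cM_i$, each with at most $\Lambda$ elements, with the following property. If $W$ is a configuration in which the edge of each box $\varphi$ lies in $F_\varphi$, then $M_i\in\cL_i(W_{-i})$ for at least one $i\in S$.
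\end{lemma}

\begin{proof}
Consider only configurations whose edges lie in the forests. An \emph{$i$-line} is the set of those with a given $W_{-i}$. By (B3), the members of an $i$-line have distinct values $M_i$.

We claim that every nonempty set $\mathcal W$ of these configurations meets some line in at least one and at most $\Lambda$ points. Suppose not, and let $W$ be uniform on $\mathcal W$. Given $W_{-i}$, the element $M_i$ is uniform on more than $\Lambda$ values. Let $\zeta_i(\varphi)$ be the expected total variation distance between the conditional law of $\varphi_i(M_i)$ given $W_{-i}$ and the uniform law. If $\varphi_i$ is a uniformly random map into a set of $a\le3$ elements, each conditional probability has mean $1/a$ and variance at most $1/(a\Lambda)$. So the mean of $\zeta_i(\varphi)$ is at most $\frac12(a/\Lambda)^{1/2}\le\Lambda^{-1/2}$. Hence there is $\varphi$ with
$$
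\sum_{i\in S}\zeta_i(\varphi)\le\zeta:=s\Lambda^{-1/2}=2^{-s}/8 .
$$

Consider this box, with inputs $\xi_i=\varphi_i(M_i)$ and edge $e$. For $\sigma\in\{0,1\}$ let $I_\sigma$ be the event that all followers have input $\sigma$. For a follower $j$, the edge and the other inputs are functions of $W_{-j}$. Replacing the inputs of the followers by independent fair bits, one at a time, we get
\begin{equation}\label{ind}
|\Pr(B\cap I_\sigma)-2^{1-s}\Pr(B)|\le\zeta
\end{equation}
for every event $B$ determined by $e$.

Root the trees of $F_\varphi$. Let $\chi(v)$ be the colour of the edge from $v$ to its parent, and put $\chi(v)=0$ if $v$ has no parent. Every edge of $F_\varphi$ has a child endpoint. So for some $\sigma$ the event $B=\{\chi(e_\sigma)=c(e)\}$ has probability at least $1/2$. Fix a follower $j_0$ and put
$$
\hat\xi=\sum_{j\ne*}w_j-\chi(v_{j_0}).
$$
By (\ref{box}), $\xi_*=\hat\xi$ on $B\cap I_\sigma$. Both $\hat\xi$ and $I_\sigma$ are determined by $W_{-*}$. Using $\zeta_*(\varphi)\le\zeta$, and (\ref{ind}) twice, we obtain
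$$
2^{-s}-\zeta\le\Pr(I_\sigma,\ \xi_*=\hat\xi)\le\tfrac13\Pr(I_\sigma)+\zeta\le\tfrac13(2^{1-s}+\zeta)+\zeta .
$$
This gives $\zeta\ge2^{-s}/7$, a contradiction. The claim is proved.

By the claim, the configurations can be removed one by one so that each, when it is removed, lies on a line with at most $\Lambda$ remaining points. It is then among the last $\Lambda$ points of this line to be removed. Let $\cL_i(W_{-i})$ consist of the values $M_i$ of the last $\Lambda$ points removed from the $i$-line given by $W_{-i}$, or of all its points if it has fewer.
\end{proof}

\subsection{The finite models}

{\it Proof of Theorem \ref{t2}. The construction.} Choose an integer $D$ so large that $\delta=1/D$ and $\ell=D^{s-1}$ satisfy
\begin{equation}\label{par}
\ell>2s^4,\qquad\delta\le\eta,\qquad 2C_s\delta\le\eta/3,\qquad\exp\{-D\}\le\eta/2 .
\end{equation}
Note that $\ell\delta^s=\delta$. Take $S_1,\dots,S_m$ from Lemma \ref{l1}. Then choose integers
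$$
b\ge3ms\Lambda/\eta,\qquad Q=(2b^{ms})^s,\qquad q\ge4Q/\eta^2,
$$
and put $\epsilon=r^2/8$ and $\gamma=\min\{\epsilon,\eta/4\}$. Finally take pairwise orthogonal functions $f_a\in\cC_{d_0}$, $a\in[q]^\ell$. For instance, one may take Walsh functions, with $d_0$ a large power of two.

Each slot $i$ carries a record, which we extend in stages $t=m,m-1,\dots,1$. The initial record is $W_i^{m+1}=a_i\in[q]$.

At stage $t$, let $\cM^t_i$ be the finite set of possible values of $W_i^{t+1}$. We create one box on $S_t$ for each tuple of maps (\ref{phi}) defined on the sets $\cM_i^t$, $i\in S_t$. Its inputs are $\varphi_i(W_i^{t+1})$. For $i\in S_t$, the record $W_i^t$ consists of $W_i^{t+1}$ and the outputs of slot $i$ in these boxes. For $i\notin S_t$ we put $W_i^t=W_i^{t+1}$.

The boxes of all stages are numbered $g=1,\dots,G$ in the order of their creation. Box $g$ uses the graph $H_g$ given by Lemma \ref{l2} with $d_{g-1}$, $\epsilon$, $\gamma2^{-g}$ in place of $k$, $\epsilon$, $\gamma$. Its labels lie in $\cC_{d_g}$, which defines $d_g$.

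A \emph{state} is a tuple $\theta=(W_1^1,\dots,W_\ell^1)$ in which all boxes are admissible. Denote the edge of box $g$ by $e^g$, let $a=(a_1,\dots,a_\ell)$, and put
\begin{equation}\label{defT}
y_0=f_a,\qquad y_g=y_{g-1}\,u(e^g_0)\in\cC_{d_g},\qquad T(\theta)=y_G .
\end{equation}
Let $\Theta^*$ be the set of all states and $\Theta$ the set of states in which all $e^g$ are regular. By (B2), each $e^g$ is uniform on the edges of $H_g$ when $\theta$ is uniform on $\Theta^*$. Hence
\begin{equation}\label{half}
|\Theta|\ge(1-\gamma)|\Theta^*|\ge|\Theta^*|/2 .
\end{equation}

To generate an observation from $\theta\in\Theta$, choose a set $Z_0$ of \emph{erased} slots, containing each slot independently with probability $\delta$. Independently choose uniformly random maps $h_{t,i}:\cM_i^t\to[b]$ for $t\in[m]$ and $i\in S_t$. The observation is
\begin{equation}\label{obs}
X=\Big(Z_0,\ \ (W_i^1)_{i\notin Z_0},\ \ \big(h_{t,i},\,h_{t,i}(W_i^{t+1})\big)_{t\in[m],\,i\in S_t}\Big).
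\end{equation}
The set $Z_0$ and the maps $h_{t,i}$ are drawn afresh for each observation. We call the values $h_{t,i}(W_i^{t+1})$ \emph{check symbols}. An observation with $Z_0=\emptyset$ reveals $\theta$. So different states give different laws, and we identify a state with its law.

\medskip
{\it Proof of {\sl ii}.} The state is known unless some slot is erased in all $n$ observations. This has probability at most $\ell\delta^n=\delta^{n-s+1}\le\eta^{n-s+1}$.

\medskip
{\it Proof of {\sl iii}.} Fix a slot $i$, and partition $\Theta^*$ into \emph{fibres} according to the value of $(W_j^1)_{j\ne i}$. Applying (B3) at the successive stages, we see that each fibre contains exactly one state for each $a_i\in[q]$.

Let $\theta\ne\theta'$ lie in one fibre, with initial records $a\ne a'$. By (B3), their edges in box $g$ have a common vertex. So the labels of the left endpoints of these edges are at distance at most $2\gamma2^{-g}$. By (\ref{defT}), the functions $T(\theta)T(\theta')$ and $f_af_{a'}$ differ on a set of measure at most $2\gamma$. Since $(f_a,f_{a'})=0$,
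\begin{equation}\label{orth}
|(T(\theta),T(\theta'))|\le4\gamma\le\eta .
\end{equation}

Condition on the erased sets and the maps $h_{t,i}$ of all $n$ observations, and on $U_1,\dots,U_n$. These are independent of $\theta$. The probability that no slot is erased in all observations is
$$
(1-\delta^n)^\ell\le\exp\{-\ell\delta^{s-2}\}=\exp\{-D\}\le\eta/2 .
$$
Otherwise let $i$ be the first such slot, and reveal in addition $(W_j^1)_{j\ne i}$. Let $\mathfrak G$ be generated by this information together with all $X_j$, $U_j$ and $T(\theta)(U_j)$.

Within a fibre, the information depends on $\theta$ only through $nms$ check symbols and $n$ signs. It therefore splits the part of the fibre lying in $\Theta$ into at most $Q$ classes, and the conditional law of $\theta$ is uniform on its class. By (\ref{half}) there are at most $2|\Theta|/q$ fibres. So the class of $\theta$ has fewer than $1/\eta$ elements with probability at most $2Q/(q\eta)\le\eta/2$. Together with (\ref{orth}) this proves {\sl iii}.

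\medskip
{\it Proof of {\sl i}.} Let $\Theta_0,\Theta_1$ be $r$-separated and put $A_j=T(\Theta_j)$. Then $\rho(A_0,A_1)\ge r^2/4=2\epsilon$. For each box $g$, and each pair of subsets of $\cC_{d_g}$ at distance at least $\epsilon$, fix the forest and draw the random map of Lemma \ref{l2}. All these maps are independent of each other and of $X$. They are the randomization of the test.

The test keeps a \emph{current pair} of sets, initially $(A_0,A_1)$, and a set $Z'$ of \emph{unknown} slots, initially $Z_0$. It treats the stages in the order $t=1,\dots,m$. At the start of stage $t$ it holds a value of $W_i^t$ for each $i\notin Z'$, and it performs two steps.

\begin{enumerate}
\item If $S_t\subset Z'$, the test gives up. Otherwise, by (B1), the record of a known slot of $S_t$ contains an endpoint of $e^g$ for every box $g$ of this stage. The test goes through these boxes in decreasing order of $g$. To the known endpoint it applies the map attached to $g$ and to the current pair. If the value is a verdict $j$, it accepts $H_j$ and stops. Otherwise the value becomes the current pair.

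\item If $S_t\cap Z'$ consists of one slot $i$, the test forms the list $\cL_i(W^t_{-i})$ of Lemma \ref{l3}, for $S=S_t$ and the forests met in step 1. It looks for an element of the list whose image under $h_{t,i}$ equals the observed check symbol. If there is one, it takes the first such element as $W_i^{t+1}$ and removes $i$ from $Z'$.
\end{enumerate}

If $Z'$ is empty after stage $m$, the test holds a value of $a$. It then accepts $H_0$ if $f_a$ belongs to the first set of the current pair, and $H_1$ otherwise. In all remaining cases it decides arbitrarily. By Lemma \ref{l2}(a), the distance between the sets of the current pair is always at least $2\epsilon-\gamma\ge\epsilon$. So the maps used in step 1 are defined.

Fix $\theta\in\Theta_j$. Define the \emph{ideal run} by starting with $(A_0,A_1)$ and applying the maps as in step 1 to the true left endpoints $e_0^G,e_0^{G-1},\dots,e_0^1$, until a verdict appears. This run depends only on $\theta$ and on the random maps. By Lemma \ref{l2}(b), (\ref{defT}) and induction, the set with index $j$ in the current pair contains $y_g$ when box $g$ is reached. So the ideal run ends with the verdict $j$, or with a pair of disjoint sets of which the one with index $j$ contains $f_a$.

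We exclude three events, each of probability at most $\eta/3$.

First, apply Lemma \ref{l2}(c) at each box, conditionally on the earlier part of the ideal run. Except on an event of probability $\sum_g\gamma2^{-g}\le\eta/3$, every map used in this run takes the same value at both endpoints of the true edge. Condition on random maps for which this is so. Then the true edge lies in the corresponding forest whenever the value is a pair. Call stage $t$ \emph{complete} if the ideal run passes all its boxes without a verdict. For a complete stage, Lemma \ref{l3} gives a slot $i_t\in S_t$ with
\begin{equation}\label{vict}
W_{i_t}^{t+1}\in\cL_{i_t}(W^t_{-i_t}).
\end{equation}
For the other stages choose $i_t\in S_t$ arbitrarily. These slots and lists do not depend on $Z_0$ or on the maps $h_{t,i}$.

Second, we exclude the event that, for some complete stage $t$ and some $i\in S_t$, an element of $\cL_i(W_{-i}^t)$ other than $W_i^{t+1}$ has the same image under $h_{t,i}$ as $W_i^{t+1}$. Its probability is at most $ms\Lambda/b\le\eta/3$.

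Third, we exclude the event that the process (\ref{peel}) with these $i_t$ fails. By Lemma \ref{l1} and (\ref{par}), its probability is at most $C_s(\delta+\ell\delta^s)\le\eta/3$.

Outside these events we show by induction that, at the start of each stage $t$ reached by the test, its records are correct, its current pair is that of the ideal run, and $Z'\subset Z_{t-1}$. This is true for $t=1$. Since $S_t\not\subset Z_{t-1}$, the test does not give up at stage $t$. In step 1 it follows the ideal run, whichever endpoints it sees. If it reaches step 2, the stage is complete, and no incorrect record is accepted. If $Z_{t-1}\cap S_t=\{i_t\}$, then $i_t$ is already known or is recovered by (\ref{vict}). Hence $Z'\subset Z_t$ after the stage, which completes the induction.

Thus the test either stops with the verdict of the ideal run, or ends with $Z'\subset Z_m=\emptyset$, the true $a$, and the final pair of the ideal run. In both cases it accepts $H_j$. Its error probability is at most $\eta$. This completes the proof of Theorem \ref{t2}. \qed

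\subsection{Passage to a countable model}

We record two consequences of Theorem \ref{t2}{\sl iii}. They hold for the uniform prior and for any estimator based on $\mathfrak G$ and on independent randomization.

On the event described there, the posterior mean of $T(P)$ has squared norm at most $2\eta$. Since $\|T(P)\|=1$,
\begin{equation}\label{low1}
E\|\hat T-T(P)\|^2\ge(1-\eta)(1-2\eta).
\end{equation}
Next, let $T'$ be any parameter such that $|(T(P'),T(P''))|\le\eta$ implies $\dist(T'(P'),T'(P''))\ge2x$. On the same event, an open ball of radius $x$ contains the value of $T'$ for at most one point of the posterior support. Hence
\begin{equation}\label{low2}
\Pr\big(\dist(\hat T',T'(P))<x\big)\le2\eta .
\end{equation}

\medskip
{\it Proof of Theorem \ref{t1}.} For each $s\ge3$ take the model $\Theta^{(s)}$ of Theorem \ref{t2} with $r=\min_{n\le s}\epsilon_n$ and $\eta=\exp\{-s\}$. Place these models on disjoint sample spaces, and let $\Theta$ be their union.

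The first observation reveals $s$. If $n<s$, apply Theorem \ref{t2}{\sl i} to the intersections of the hypotheses with $\Theta^{(s)}$. The errors are at most $\exp\{-s\}\le\exp\{-n\}$. If $n\ge s$, identify $P$ by Theorem \ref{t2}{\sl ii}. The error is at most $\exp\{-s(n-s+1)\}\le\exp\{-n\}$. This proves {\sl i}.

For {\sl ii}, fix $n$, apply (\ref{low1}) and (\ref{low2}) with $x=1/2$ to $\Theta^{(s)}$, and let $s\to\infty$. The estimator $\hat T_n=0$ has quadratic risk one. \qed

\medskip
{\it Proof of Corollary \ref{c1}.} For $\sigma\in\{-1,1\}^M$ let $K_\sigma$ be the test of Theorem \ref{t1} for $\bigcup_{\sigma_j=-1}\Theta_j$ against $\bigcup_{\sigma_j=1}\Theta_j$. Put
$$
c_j=2^{-M}\sum_\sigma\sigma_j(2K_\sigma-1).
$$
By Bessel's inequality $\sum_jc_j^2\le1$, so at most one $c_j$ exceeds $3/4$. We choose this index if it exists. For $P\in\Theta_j$ we have $E_P(1-c_j)\le2\exp\{-n\}$. Markov's inequality gives $P(c_j\le3/4)\le8\exp\{-n\}$, which proves {\sl i}.

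For {\sl ii} we may assume that $F(0)=0$, so that $|F(T(P))|\le1$. Let $J=\lceil2/\epsilon_n\rceil$ and $x_j=-1+j\epsilon_n$. For $0\le j<J$ let $K^{(j)}$ be the test of Theorem \ref{t1} for $F(T(P))\le x_j$ against $F(T(P))\ge x_{j+1}$. Put $\hat F_n=-1+\epsilon_n\sum_jK^{(j)}$. If $F(T(P))\in[x_k,x_{k+1}]$, then
$$
E_P|\hat F_n-F(T(P))|\le\epsilon_n+\epsilon_n\sum_{j<k}E_P(1-K^{(j)})+\epsilon_n\sum_{j>k}E_PK^{(j)}\le\epsilon_n+3\exp\{-n\},
$$
since $J\epsilon_n\le3$. \qed

\section{Proofs of Theorems of subsections \ref{s22} and \ref{s23}}\label{s4}

{\it Proof of Theorem \ref{t3}.} For $s\ge3$ take the model $\Theta^{(s)}$ of Theorem \ref{t2} with $\eta=\exp\{-s\}$ and
$$
r=r_s=\tfrac12\min\Big\{\lambda,\ \min_{n\le2s/\lambda}\epsilon_n\Big\}.
$$
To each point $\omega$ of its sample space assign an interval $I_\omega\subset[2,\infty)$ of length $r_s^{-2}$. We choose all these intervals, over all $s$, to be disjoint. For $P\in\Theta^{(s)}$ define the densities
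$$
p_P(x)=\begin{cases}(1+T(P)(x))/2,&0\le x<1,\\ (1-T(P)(x-1))/2,&1\le x<2,\\0&\text{otherwise},\end{cases}
\qquad \bar p_P=r_s^2\sum_\omega P(\{\omega\})1_{I_\omega}.
$$
Let $\mathfrak F$ consist of all the densities $f_P=(1-\lambda)p_P+\lambda\bar p_P$. They are bounded by one. For $P,P'\in\Theta^{(s)}$, with $\rho=\rho(T(P),T(P'))$, we have
\begin{equation}\label{dens}
\|p_P-p_{P'}\|_1=\|p_P-p_{P'}\|_2^2=2\rho,\qquad\|\bar p_P\|_2\le r_s .
\end{equation}

Let $N$ be the number of observations in $[2,\infty)$. Given $N$, their intervals $I_\omega$ form a sample of size $N$ from $P$. By Chernoff's bound, $N<\lambda n/2$ with probability at most $\exp\{-\lambda n/8\}$. Suppose that $N\ge\lambda n/2$. Then $s$ is known. If $N\ge s$, we identify $P$ with error at most $\exp\{-N\}$, as in the proof of Theorem \ref{t1}.

If $N<s$, then $n<2s/\lambda$, and so $\epsilon_n\ge2r_s$. By (\ref{dens}),
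$$
\|f_P-f_{P'}\|_2\le\|T(P)-T(P')\|+r_s,\qquad \|f_P-f_{P'}\|_1\le2\rho+2\lambda .
$$
Separation by $\epsilon_n$ in $L_2$ thus gives $\|T(P)-T(P')\|\ge r_s$. Separation by $4\lambda$ in $L_1$ gives $\|T(P)-T(P')\|=2\rho^{1/2}\ge2\lambda^{1/2}\ge r_s$. In either case Theorem \ref{t2}{\sl i} applies and has errors at most $\exp\{-s\}\le\exp\{-N\}$. The total error is at most $\exp\{-\lambda n/8\}+\exp\{-\lambda n/2\}$, which proves {\sl i}.

An observation from $f_P$ can be generated from $X_j$, $U_j$, $T(P)(U_j)$ and independent randomization. If $|(T(P),T(P'))|\le\eta$, then $2\rho\ge1-\eta$. By (\ref{dens}), this implies $\|f_P-f_{P'}\|_p\ge(1-\eta)/2\ge2/5$ for $p=1,2$. Now {\sl ii} follows from (\ref{low2}) with $x=1/5$ on letting $s\to\infty$. \qed

\medskip
{\it Proof of Theorem \ref{t4}.} If $\hat T_n$ is uniformly consistent and $\Theta_0,\Theta_1$ are $\epsilon$-separated, reject $H_0$ when $\dist(\hat T_n,T(\Theta_0))\ge\epsilon/2$. Both errors tend to zero.

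Let $T$ be testable and let $y_1,\dots,y_M$ be an $\epsilon$-net of $T(\Theta)$. For each $j$ test $\dist(T(P),y_j)\le\epsilon$ against $\dist(T(P),y_j)\ge2\epsilon$. Take the first $y_j$ whose hypothesis is accepted, or $y_1$ if there is none. The probability of an estimation error of $2\epsilon$ or more tends to zero uniformly in $P$. Letting $\epsilon$ decrease slowly enough with $n$, we get a uniformly consistent estimator.

Finally let $T$ be testable and $\Theta$ relatively compact in the $\tau$-topology. If $T(\Theta)$ is not totally bounded, there are $\epsilon>0$ and $P_1,P_2,\dots\in\Theta$ whose parameters are pairwise at distance at least $\epsilon$. A relatively $\tau$-compact set is relatively sequentially $\tau$-compact (\cite{ga}, Theorem 2.6), so we may assume that $P_k$ converges setwise. The even and the odd terms then form two relatively $\tau$-compact sets whose closures intersect. Such sets are not distinguishable (\cite{er13}, Theorem 2.1{\sl i}). Since they are $\epsilon$-separated, this is a contradiction. Hence $T(\Theta)$ is totally bounded, and the previous case applies. \qed

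\medskip
{\it Proof of Theorem \ref{t5}.} Bounded sets in finite dimension are totally bounded, so {\sl ii} implies {\sl i} by Theorem \ref{t4}.

Let $\mathbb B$ have infinite dimension. Take the model in the proof of Theorem \ref{t1} with $\epsilon_n=1/n$. The set $T(\Theta^{(s)})$ spans a finite-dimensional Euclidean space. By Dvoretzky's theorem \cite{dv}, there is a linear map $J_s$ of this space into $\mathbb B$ with $\|y\|\le\|J_sy\|_{\mathbb B}\le2\|y\|$ for all $y$. Put $T'(P)=J_sT(P)$ for $P\in\Theta^{(s)}$. This parameter is bounded.

If two hypotheses are $\epsilon$-separated for $T'$, their intersections with each $\Theta^{(s)}$ are $\epsilon/2$-separated for $T$. The tests in the proof of Theorem \ref{t1} use only these intersections. So $T'$ is testable. By (\ref{low2}) with $x=1/2$, it is not estimable. \qed

\end{document}
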